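# A Short Proof of the Characterisation of Robustly Learnable Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic class of languages is robustly learnable if all of its translations can be identified in the limit from positive data. Jain, Martin and Stephan characterised these classes by a condition on their inclusion order and showed that text-preserving translations suffice as tests. Their necessity proof constructs a special translator for each index at which the condition fails. This note proves the full theorem without that construction. The condition is read off from a locking sequence for one fixed translation, and the converse is obtained by a learner that outputs the first minimal hypothesis containing the data. The only result used without proof is the effective closure of regular relations under first-order definitions.

**Keywords.** Inductive inference, robust learning, automatic classes, translations, locking sequences.

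## 1 Introduction

In Gold's model [5], a learner reads an enumeration of an unknown language from a known class and has to settle on a correct name for it. Learnability is called robust if it survives every admissible transformation of the class. This notion was first studied for recursive functions, where Fulk [4] refuted Bārzdiņš' conjecture that robust learning amounts to learning by enumeration.

Jain, Martin and Stephan [8] carried the notion over to languages. They work with automatic classes, whose learnability had been described in [7] by means of Angluin's tell-tales [1]. Their transformations, called translators, are first-order definable operators that respect the inclusion order of the class. The result they single out as the most general of their characterisations, Theorem 17 of [8], determines the automatic classes all of whose translations are learnable.

This note gives a simpler proof of that theorem. The closest earlier work, and the only earlier proof I know of, is [8] itself, and two of the tools below come from other parts of that paper. The translator is its Example 7, which is applied there in a similar way to strong-monotonic learning (Theorem 20). The rule of choosing the first minimal hypothesis is part of the conservative learner in its Theorem 19. The locking sequence argument is due to Blum and Blum [2]. What is added here is the observation that this one translator already yields the general characterisation, so that the construction at the centre of the original proof can be dropped. Everything needed about these tools is proved below.

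Sections 2 and 3 fix the definitions. Section 4 compares the two arguments, and Section 5 contains the theorem and its proof.

## 2 Automatic classes and translators

Fix a finite, nonempty, ordered alphabet $\Sigma$. A *language* is a subset of $\Sigma^\star$, and $\subset$ denotes proper inclusion. The length-lexicographic order on $\Sigma^\star$ is written $\leq_{ll}$. In this order each string has only finitely many predecessors. A relation on strings is *regular* if a finite automaton recognises it when its arguments are padded to equal length and read in parallel.

**Definition 1.** An *automatic class* is a family $\mathbf I=(L_i)_{i\in I}$ of pairwise distinct languages such that both $I\subseteq\Sigma^\star$ and the relation $Y=\{(i,x): i\in I,\ x\in L_i\}$ are regular.

The letters $i,j,k$ always range over $I$.

**Fact 2 (Hodgson [6]; Khoussainov and Nerode [9]).** Given automata for finitely many regular relations and a first-order formula over these relations, one can compute an automaton for the relation that the formula defines.

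**Definition 3 ([8]).** Let $\mathbf I=(L_i)_{i\in I}$ be an automatic class. Let $\Phi$ be a first-order formula over $\Sigma^\star$ with one free variable, built from a unary predicate $X$, the relation $Y$ and possibly further fixed regular relations, such as $I$. Write $\Phi\langle L\rangle$ for the set of strings satisfying $\Phi$ when $X$ is interpreted as the language $L$. Then $\Phi$ is a *translator* for $\mathbf I$ if

- $L\subseteq L'$ implies $\Phi\langle L\rangle\subseteq\Phi\langle L'\rangle$, for all languages $L,L'$;
- $L_i\nsubseteq L_j$ implies $\Phi\langle L_i\rangle\nsubseteq\Phi\langle L_j\rangle$, for all $i,j$.

In that case the family $(\Phi\langle L_i\rangle)_{i\in I}$ is a *translation* of $\mathbf I$.

By definition, every translation $(H_i)_{i\in I}$ satisfies
$$H_i\subseteq H_j\iff L_i\subseteq L_j. \tag{1}$$
In particular its members are pairwise distinct. Replacing each $X(w)$ in $\Phi$ by $Y(i,w)$, with $i$ a fresh variable restricted to $I$, gives a first-order definition of the relation $x\in H_i$. So by Fact 2 every translation is an automatic class.

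## 3 Texts and learners

Data are presented as sequences over $\Sigma^\star\cup\{\#\}$, where $\#$ marks a pause. The set of strings occurring in a sequence $\sigma$ is $\mathrm{rng}(\sigma)$. A *text for* $L$ is an infinite sequence whose range is $L$. A finite sequence $\sigma$ is *for* $L$ if $\mathrm{rng}(\sigma)\subseteq L$. Every finite sequence counts as an extension of itself.

**Definition 4 ([8]).** A translator $\Phi$, and the translation it produces, are *text-preserving* if for every language $L$, each member of $\Phi\langle L\rangle$ already lies in $\Phi\langle F\rangle$ for some finite $F\subseteq L$.

**Example 5 ([8, Example 7]).** Let $\Phi^{nc}$ be the formula $x\in I\wedge\exists y\,(X(y)\wedge\neg Y(x,y))$, and put
$$N_i=\Phi^{nc}\langle L_i\rangle=\{k\in I: L_i\nsubseteq L_k\}.$$
An index $k$ lies in $\Phi^{nc}\langle L\rangle$ iff it lies in $\Phi^{nc}\langle\{y\}\rangle$ for some $y\in L$. This gives both monotonicity and the finiteness property of Definition 4. If $L_i\nsubseteq L_j$, then $j\in N_i\setminus N_j$. Hence $(N_i)_{i\in I}$ is a text-preserving translation of $\mathbf I$.

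**Definition 6 (Gold [5], with the conventions of [8]).** A *learner* is a partial recursive function with recursive domain that maps finite sequences to $I$. It *learns* an automatic class $(H_i)_{i\in I}$ if, for every $i$ and every text for $H_i$, it outputs $i$ on all but finitely many initial segments of that text. A class is *learnable* if some learner learns it.

## 4 Overview of the argument

The substantial implication in the theorem below is from 2 to 3. In [8] it is proved by fixing an index at which 3 fails and designing a translator around that index. This translator outputs pairs of indices and is specified by two clauses that compare bounded portions of languages. A case distinction shows that it preserves noninclusions. One of the translated languages is then shown to have no tell-tale, and the tell-tale characterisation of learnability is invoked.

All of this can be replaced by the equivalence
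$$k\in N_i\setminus N_j\iff L_i\nsubseteq L_k\ \text{ and }\ L_j\subseteq L_k, \tag{2}$$
which is immediate from the definition of $N_i$. Its right-hand side is exactly what condition 3 requires of $k$. Thus the witnesses $k$ are themselves data for a learner of $(N_i)_{i\in I}$. They can be bounded because that learner commits to $i$ after finitely many data.

In the other direction, the learner in [8] computes the bounds $b_i$ and tests condition 3 against its input. Here the bounds occur only in the verification, so they need not be computed.

## 5 Characterisation of robust learnability

**Theorem 7 (Jain, Martin and Stephan [8, Theorem 17]).** *For every automatic class $\mathbf I=(L_i)_{i\in I}$, the following are equivalent.*

1. *All translations of $\mathbf I$ are learnable.*
2. *All text-preserving translations of $\mathbf I$ are learnable.*
3. *Each $i\in I$ has a bound $b_i\in I$ such that, whenever $L_j\subset L_i$, some index $k\leq_{ll}b_i$ satisfies $L_i\nsubseteq L_k$ and $L_j\subseteq L_k$.*

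**Proof.** Condition 2 is a special case of condition 1.

*2 implies 3.* By 2 and Example 5, some learner $M$ learns $(N_i)_{i\in I}$. Fix $i$. There is a *locking sequence*, that is, a finite sequence $\sigma$ for $N_i$ such that $M$ outputs $i$ on every finite extension of $\sigma$ that is for $N_i$. For suppose there is none, and take any text for $N_i$. Starting from the empty sequence, alternately append the next item of this text and pass to an extension for $N_i$ on which $M$ does not output $i$. The result is a text for $N_i$ on which $M$ does not converge to $i$, a contradiction.

Let $b_i$ be the $\leq_{ll}$-largest element of the finite set $\mathrm{rng}(\sigma)\cup\{i\}\subseteq I$. Suppose $L_j\subset L_i$, so that $N_j\subseteq N_i$ and $j\neq i$. If $\mathrm{rng}(\sigma)\subseteq N_j$, then $\sigma$ could be continued to a text for $N_j$, and on that text $M$ would converge to the wrong index $i$. So there is some $k\in\mathrm{rng}(\sigma)\setminus N_j$. Then $k\leq_{ll}b_i$ and $k\in N_i\setminus N_j$, which by (2) is what 3 requires.

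*3 implies 1.* Let $(H_i)_{i\in I}$ be a translation. By (1), condition 3 also holds with $H$ in place of $L$. Call an index $i$ *minimal for* a finite set $D$ if $D\subseteq H_i$ and there is no $j$ with $D\subseteq H_j\subset H_i$. Define
$$M(\sigma)=\text{the $\leq_{ll}$-least index that is minimal for }\mathrm{rng}(\sigma),$$
leaving $M(\sigma)$ undefined if there is no such index. The set of indices minimal for $D$ is first-order definable from $I$, the regular relation $x\in H_i$ and the finite set $D$. By Fact 2 one can compute an automaton for this set from $D$, test it for emptiness and, if it is nonempty, find its least element. So $M$ is a learner.

Fix $i$ and a text for $H_i$. Since $b_i$ may be enlarged, assume $i\leq_{ll}b_i$. There are only finitely many $k\leq_{ll}b_i$, and for each of them with $H_i\nsubseteq H_k$ the text eventually shows a string outside $H_k$. Hence the range $D\subseteq H_i$ of every sufficiently long initial segment satisfies
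$$k\leq_{ll}b_i\ \text{ and }\ D\subseteq H_k\quad\Longrightarrow\quad H_i\subseteq H_k. \tag{3}$$

The index $i$ is minimal for every such $D$. Indeed, if $D\subseteq H_j\subset H_i$, then condition 3 gives $k\leq_{ll}b_i$ with $D\subseteq H_j\subseteq H_k$ and $H_i\nsubseteq H_k$, contradicting (3). No $k<_{ll}i$ is minimal for $D$, because $D\subseteq H_k$ implies $D\subseteq H_i\subset H_k$, by (3) and the distinctness of the languages. So $M$ outputs $i$ on all sufficiently long initial segments of the text. $\square$

The proof that 2 implies 3 used only the translation $(N_i)_{i\in I}$, and it did not use the computability of $M$. It therefore gives a slightly sharper statement.

**Corollary 8.** *All translations of an automatic class are learnable iff its single translation $(N_i)_{i\in I}$ is learnt by some partial function, recursive or not.*

**Remark 9.** The topological view of learning developed by de Brecht and Yamamoto [3] explains why this translation is the hardest one. A translation $(H_i)_{i\in I}$ equips $I$ with the topology generated by the sets $\{i:x\in H_i\}$. By (1),
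$$\{i:k\in N_i\}=\bigcup_{x\notin H_k}\{i:x\in H_i\}.$$
So among all translations, $(N_i)_{i\in I}$ induces the coarsest topology. In order theory this is known as the upper topology of the inclusion order.

## 6 Conclusion

Robust learnability of an automatic class is the ordinary learnability of one of its translations, namely the one that sends a language to the set of indices of the languages not containing it. A locking sequence for this translation supplies the bounds in the condition of Jain, Martin and Stephan. Because the translation is text-preserving, it also explains why arbitrary and text-preserving translators lead to the same notion of robust learning in the limit.
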